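# The approximability of speedrun routing on tree-like games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A speedrunner who may clear the stages of a game in any order must choose a route, since the weapon won in one stage can save time in others. Lafond showed that the minimum time lost by a route is hard to approximate within a logarithmic factor, even when the dependencies between stages form a tree. We ask how much a tree-like dependency graph actually helps.

For games with $n$ stages, input length $N$ and any fixed treewidth, we give a polynomial-time $O(n^{1/2+\epsilon})$-approximation. More generally, time $2^{O(\log^c N)}$ suffices for a factor $O(n^{1/(c+1)+\epsilon})$, for every rational $c\ge1$. These exponents are optimal if 3-SAT with $s$ clauses requires time $2^{s^{1-o(1)}}$: under this hypothesis, a factor $N^{1/(c+1)-\epsilon}$ cannot be reached in that time, even on trees with time gains in $\{0,1\}$. For fixed pathwidth $p$, we give a polynomial-time $O(\log^{3p}N)$-approximation and show that a factor $\Omega(\log^p N)$ is NP-hard. Hence, unless P = NP, a minor-closed class of dependency graphs admits a polynomial-time polylogarithmic approximation if and only if it excludes a forest.

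**Keywords and phrases** Approximation algorithms, video games, treewidth, pathwidth, hitting set, group Steiner tree

## 1 Introduction

Much of the work on the complexity of video games asks whether a game can be finished at all [2]. Speedrunners know that their games can be finished, and want to finish them quickly. A large part of their planning goes into *routing*, the choice of the order in which to visit the parts of a game (see [14] for an overview). In *Mega Man*, for instance, each stage awards a weapon that speeds up certain events in other stages. These dependencies are usually circular, so every route gives up some time.

Lafond [18] formalized the task of giving up as little time as possible as the MIN-ROUTING-LOSS problem. It generalizes feedback arc set, but unlike that problem it stays hard when the dependency graph has small treewidth. Lafond proved W[2]-hardness and logarithmic inapproximability on trees, solved the problem exactly when both treewidth and in-degree are bounded, and left its approximability open. On unrestricted graphs the problem can express minimum monotone satisfying assignment, which is notoriously difficult to approximate [8, 11].

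In this paper, we ask what a tree-like dependency graph is worth to an approximation algorithm. To our knowledge, nothing was known between Lafond's logarithmic lower bound and a trivial factor $n$, where $n$ is the number of stages. The trees in Lafond's reduction are stars, on which the problem is essentially set cover. One might therefore expect a polylogarithmic answer.

The answer turns out to be a square root. On dependency graphs of any fixed treewidth, we obtain a factor $O(n^{1/2+\epsilon})$ in polynomial time. Under the Satisfiability Hypothesis, recalled in Section 2, no polynomial-time algorithm achieves $N^{1/2-\epsilon}$ on trees, where $N\ge n$ is the length of the whole input. The two bounds continue to match in quasi-polynomial time: with time $2^{O(\log^c N)}$, the best exponent is $1/(c+1)$, whatever the treewidth. The polylogarithmic guess is correct for bounded *pathwidth*. There, unless P = NP, the best polynomial-time factor is $(\log N)^{\Theta(p)}$ for fixed pathwidth $p\ge1$.

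A square root already appears for set cover with $n$ sets. The greedy algorithm gives a factor $O(\log N)$, enumerating unions of groups of sets [9] gives $O(1+n/\log N)$, and the better of the two is $O(\sqrt n)$. See Nelson [19] for set cover measured by its number of sets. In routing, covering problems are nested inside one another and their approximation factors multiply. Our main task is to control this product when the covering constraints of a stage reach across many levels of a tree decomposition.

To do so, we unfold a shallow tree decomposition into a group Steiner instance, as in Chalermsook et al. [6]. We round it following Garg, Konjevod and Ravi [13], with boosted branching probabilities as in Guo et al. [15]. The new ingredients are a way to merge many inconsistent partial routes into one, and a recursion that pays a logarithmic factor only when the number of costly stages or the remaining height drops substantially. For the lower bounds we compose hitting set instances recursively, a device familiar from [7, 16].

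Section 2 gives the model and our notation. Section 3 proves the lower bounds on trees, and Section 4 presents the algorithms for bounded treewidth and bounded pathwidth.

## 2 Model, problem, and notation

We use the model of [18]. A *game* is a set $\mathbb S$ of $n$ stages, and each stage has a finite list of *events*. An event is a function $e:\mathbb S\to\mathbb N$, where $e(u)$ is the time saved on $e$ with the weapon won in stage $u$. For $C\subseteq\mathbb S$, put $e(C)=\max_{u\in C}e(u)$, with $e(\emptyset)=0$. A *route* is a linear ordering $\pi$ of $\mathbb S$. The time lost in stage $v$ is

$$\mathrm{loss}(v,\pi)=\sum_{e\in v}\big(e(\mathbb S)-e(\{u:u<_\pi v\})\big).$$

MIN-ROUTING-LOSS asks for a route of minimum total loss, which we denote by OPT. The *dependency graph* $G$ is the undirected graph on $\mathbb S$ in which distinct stages $u,v$ are adjacent if some event of one has a positive value on the other.

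An event is given by the list of its nonzero values, and $N$ is the length of the input in bits. Logarithms are in base 2, we write $a^+=\max(a,0)$, and all algorithms are deterministic. Hidden constants may depend on any parameter that is said to be fixed.

Repeatedly clearing a stage of smallest current loss is an $n$-approximation on every game. Indeed, at each step the first uncleared stage of an optimal route would lose at most OPT.

### Simple events and timetables

A *simple event* of $v$ is a pair $(A,w)$, where $A$ is a set of neighbors of $v$. It is *served* if some stage of $A$ precedes $v$, and otherwise $w$ units of time are lost. Suppose an event $e$ of $v$ takes the positive values $a_1<\dots<a_r$, and put $a_0=0$. Replacing $e$ by the simple events $(\{u\ne v:e(u)\ge a_j\},\,a_j-a_{j-1})$ for $j\in[r]$ changes no loss. We may thus assume that all events are simple, and that there are at most $N$ of them.

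A *timetable* is a map $\tau$ from a subset of $\mathbb S$ to the reals. We define $\mathrm{loss}(v,\tau)$ by saying that $u$ precedes $v$ when both are in the domain and $\tau(u)<\tau(v)$. If a timetable induces an ordering of a set $B$, and $\pi$ extends this ordering to a larger set, then the timetable can be extended so as to induce $\pi$.

To *merge* several timetables, give each stage the smallest time that it receives in any of them, and sort the stages by these times, breaking ties arbitrarily.

▶ **Lemma 1.** *Let $\pi$ be obtained by merging $\tau_1,\dots,\tau_r$, and suppose that $v$ receives its smallest time in $\tau_i$. Then every $u$ with $\tau_i(u)<\tau_i(v)$ precedes $v$ in $\pi$. In particular, $\mathrm{loss}(v,\pi)\le\mathrm{loss}(v,\tau_i)$.*

**Proof.** The merged time of $u$ is at most $\tau_i(u)$, and the merged time of $v$ is $\tau_i(v)$. ◀

### The complexity assumption

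Our polynomial lower bounds use the *Satisfiability Hypothesis* of Stearns and Hunt [23], in the following form: there is no $\delta>0$ such that 3-SAT with $s$ clauses can be solved in time $2^{O(s^{1-\delta})}$. This is weaker than the Exponential Time Hypothesis. It is consistent with the recently reported $2^{O(s/\sqrt{\log s})}$-time algorithms for 3-SAT discussed in [17].

## 3 Routing on trees

A HITTING SET instance is a family $\mathcal F$ of $m\ge1$ nonempty subsets of a set of $d\ge2$ *points*. We write $\kappa(\mathcal F)$ for the smallest number of points that meet every member of $\mathcal F$. We first show that routing on a tree can raise this number to any power.

▶ **Lemma 2.** *Given $\mathcal F$ and $\ell\ge1$, one can construct a game with $\mathrm{OPT}=\kappa(\mathcal F)^\ell$ whose time gains are in $\{0,1\}$ and whose dependency graph is the complete $d$-ary tree of height $\ell$. Its length satisfies $d^\ell\le N=O(\ell^2md^{\ell+1}\log d)$, and the construction takes time polynomial in this upper bound.*

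**Proof.** Write $\kappa=\kappa(\mathcal F)$. The stages are the nodes of the tree, and the children of each internal stage are identified with the $d$ points. All events are simple and have weight 1. A leaf has one event, served by its parent. A stage $v$ of height $i\ge1$ has $d^i$ events for each $A\in\mathcal F$. These are served by the children in $A$, and also by the parent of $v$ if there is one. Each level has at most $md^\ell$ events, and each event lists at most $d+1$ stages, which gives the bound on $N$.

We show by induction that the subtree of a stage $v$ of height $i$ can be cleared with loss at most $\kappa^i$, without help from the parent of $v$. This is clear for $i=0$. For $i\ge1$, first clear the subtrees of $\kappa$ children that form a hitting set. Then clear $v$, and then the rest of its subtree from the top down. Only the first step loses time, and it loses at most $\kappa\cdot\kappa^{i-1}$.

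Conversely, fix a route in which a stage $v$ of height $i$ is the root or precedes its parent. We claim that the subtree of $v$ loses at least $\kappa^i$. Again this is clear for $i=0$. If the children that precede $v$ do not form a hitting set, then $v$ alone loses at least $d^i\ge\kappa^i$. Otherwise there are at least $\kappa$ such children, and by induction each of their subtrees loses at least $\kappa^{i-1}$. ◀

▶ **Theorem 3.** *For every fixed $p\ge1$ there is $c_p>0$ such that MIN-ROUTING-LOSS is NP-hard to approximate within a factor $c_p\log^pN$ on trees of height $p$. Such trees have pathwidth at most $p$.*

**Proof.** There is a constant $c_0>0$ such that, given a HITTING SET instance of length $s$ and an integer $k$, it is NP-hard to distinguish $\kappa\le k$ from $\kappa\ge c_0k\log s$ (see [12]). Lemma 2 with $\ell=p$ gives a game of length $s^{O(1)}$ and a gap of $(c_0\log s)^p$. The root-to-leaf paths, in depth-first order, form a path decomposition of width $p$. ◀

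### Hitting set with few points

In Lemma 2, the number of points is raised to the power $\ell$, but the number of sets is paid for only once. We can therefore afford a huge number of sets, provided that the gap is polynomial in the number of points. The next auxiliary lemma supplies such instances. Its proof combines standard tools: low-degree extensions [3], dispersers as used by Umans [24], and subsampling in the spirit of [1].

▶ **Lemma 4.** *Fix an integer $D\ge2$ and a rational $\gamma$ with $1/D<\gamma<1$. Given a 3-CNF formula with $s$ clauses, one can compute in time $2^{s^{\gamma+o(1)}}$ a HITTING SET instance $\mathcal F$ on $d=s^{1+\gamma-1/D+o(1)}$ points, and numbers $k=s^{1+o(1)}$ and $k'=d\cdot s^{-o(1)}$, such that:*

1. *if the formula is satisfiable, then $\kappa(\mathcal F)\le k$;*
2. *otherwise, $\kappa(\mathcal F)\ge k'$.*

**Proof.** We use Dinur's quasi-linear PCP theorem [10], followed by occurrence reduction [20]. These give constants $\eta>0$ and $\Delta$, and a polynomial-time map to 3-CNF formulas with $s\cdot\mathrm{polylog}\,s$ clauses in which each variable occurs at most $\Delta$ times. The map preserves satisfiability. If the input is unsatisfiable, then every assignment violates at least an $\eta$ fraction of the new clauses. The polylogarithmic factor is absorbed by the $o(1)$ terms, so we let $s$ denote the new number of clauses. We assume that $s$ is large.

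Let $h=\lceil(3s)^{1/D}\rceil$, let $q$ be a prime in $[2h,4h]$, and let $\mathbb F$ be the field with $q$ elements. Call the elements of $\mathbb F^D$ *cells*, and note that there are $q^D=\Theta(s)$ of them. Place the variables at distinct cells of $\{0,\dots,h-1\}^D$. A *line* is an axis-parallel line of $\mathbb F^D$, and there are $\Lambda=Dq^{D-1}$ lines. A *label* is a univariate polynomial over $\mathbb F$ of degree less than $h$. We view a label of a line as a function of its free coordinate.

*Encoding the labels.* Put $U=\lceil s^\gamma\rceil$ and $r=\lceil h\log q\rceil+1$, so that $r\log U\le U$. We choose for each label $g$ a nonempty set $E(g)\subseteq[U]$ of size at most $r$, such that

$$\text{every }Y\subseteq[U]\text{ with }|Y|\le U/2\text{ contains }E(g)\text{ for at most }U\text{ labels }g.\tag{1}$$

Treat the labels one at a time. Let $z_Y$ count the treated labels with $E(g)\subseteq Y$, and let $\Phi=\sum_{|Y|\le U/2}2^{z_Y}$. If $E(g)$ consists of $r$ independent uniform draws, each term of $\Phi$ doubles with probability at most $2^{-r}$. So some choice multiplies $\Phi$ by at most $1+2^{-r}$, and we find it by exhaustive search. There are $q^h\le2^{r-1}$ labels, so at the end $\Phi\le2^Ue^{1/2}<2^{U+1}$. This proves (1). The search takes time $2^{O(U)}$.

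*The instance.* The points are the pairs $(\lambda,i)$, where $\lambda$ is a line and $i\in[U]$. Thus $d=\Lambda U$. For a set $X$ of points, let $X_\lambda=\{i:(\lambda,i)\in X\}$. The *list* of $\lambda$ consists of the labels $g$ with $E(g)\subseteq X_\lambda$. Put

$$M=\lceil\log(2\Lambda U^2)\rceil,\qquad M'=\lceil(2/\eta)M^D\ln q\rceil+1.$$

A *test* consists of $D$ sequences $R_1,\dots,R_D\in\mathbb F^M$ and a sequence of $M'$ clauses. Its *grid* is $\Gamma_1\times\dots\times\Gamma_D$, where $\Gamma_j$ consists of the entries of $R_j$ and the $j$-th coordinates of the variables in these clauses. A *witness* for $X$ chooses a label from the list of each line that meets the grid, subject to two conditions:

- at each cell of the grid, the labels of the $D$ lines through it take the same value;
- these values satisfy the $M'$ clauses, when 1 is read as true and all other values as false.

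We say that $X$ *passes* the test if it has a witness.

Only $\mathrm{polylog}\,s$ lines meet the grid. Let $P$ be the set of points on these lines. Passing depends only on $X\cap P$, and is preserved when points are added. For every test and every $Y\subseteq P$ that fails it, put $P\setminus Y$ in $\mathcal F$. Then $X$ meets every member of $\mathcal F$ if and only if it passes every test. The family is nonempty, because $Y=\emptyset$ fails. There are $2^{\mathrm{polylog}\,s}$ tests, and exhaustive search handles each one in time $2^{U\,\mathrm{polylog}\,s}$.

*Satisfiable formulas.* Interpolate a satisfying assignment by a polynomial $f$ on $\mathbb F^D$ of degree less than $h$ in each coordinate. Taking $X_\lambda=E(f|_\lambda)$ for every line passes all tests, with at most $k:=\Lambda r=s^{1+o(1)}$ points. In particular, $\emptyset\in\mathcal F$ can only happen for an unsatisfiable formula. In that case we output the family of all singletons instead.

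*Unsatisfiable formulas.* Put $\zeta=\eta s/(12\Delta D^2M^{D-1}q^D)$, which is $1/\mathrm{polylog}\,s$, and let $k':=\zeta d$. Suppose that $|X|\le k'$. We find a test that $X$ fails.

Call a line *heavy* if $|X_\lambda|>U/2$. In each direction, at most a $2\zeta D$ fraction of the lines are heavy. Given $R_1,\dots,R_D$, the *cone* of a cell $a$ consists of the lines

$$(a_1,\dots,a_{j-1},\ \cdot\ ,r_{j+1},\dots,r_D),\qquad j\in[D],\quad r_i\text{ an entry of }R_i.$$

A cell is *bad* if its cone contains a heavy line, and *good* otherwise.

Choose $R_1,\dots,R_D$ uniformly at random. For a uniformly random cell, each of the at most $DM^{D-1}$ lines of its cone is uniform among the lines of its direction. The expected number of bad cells is thus at most $2\zeta D^2M^{D-1}q^D=\eta s/(6\Delta)$. Also, two distinct labels agree on all entries of $R_j$ with probability at most $2^{-M}$. By Markov's inequality, (1) and a union bound, each of the following holds with probability at least $2/3$ and $1/2$ respectively, so we can fix $R_1,\dots,R_D$ satisfying both:

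- (a) there are at most $\eta s/(2\Delta)$ bad cells;
- (b) on every non-heavy line of direction $j$, distinct labels of the list differ on some entry of $R_j$.

Consider only tests that use these sequences. The *pin* of a witness is its table of values on $R_1\times\dots\times R_D$. There are at most $q^{M^D}$ pins.

We claim that two witnesses with the same pin, possibly for different tests, agree at every good cell $a$ that lies in both grids. We show by induction on $j$ that they agree on all cells $(a_1,\dots,a_j,r_{j+1},\dots,r_D)$. The case $j=0$ is the pin. For $j\ge1$, the line $(a_1,\dots,a_{j-1},\cdot,r_{j+1},\dots,r_D)$ is in the cone of $a$, so it is not heavy. Its labels in the two witnesses agree on $R_j$ by induction. By (b) they are equal, and so they agree at $a_j$. The case $j=D$ is the claim.

Hence for each pin there is one truth assignment that agrees with every witness having that pin, on all variables at good cells of its grid. By (a), this assignment violates at least $\eta s/2$ clauses whose variables all lie at good cells. A random sequence of $M'$ clauses misses all of these with probability at most $e^{-\eta M'/2}<q^{-M^D}$. So some sequence contains such a clause for every pin, and the corresponding test has no witness. ◀

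▶ **Theorem 5.** *Assume the Satisfiability Hypothesis, and fix a rational $c\ge1$ and $\epsilon>0$. No algorithm running in time $2^{O(\log^cN)}$ approximates MIN-ROUTING-LOSS within a factor $N^{1/(c+1)-\epsilon}$, even if the dependency graph is a tree and all time gains are in $\{0,1\}$. In particular, a factor $N^{1/2-\epsilon}$ cannot be achieved in polynomial time.*

**Proof.** Let $D>3c$ be a large integer and put $\gamma=1/c-2/D$. Apply Lemma 4 to a formula with $s$ clauses, and then Lemma 2 with $\ell=\lceil s^{\gamma+1/D}\rceil$. Since $\log m\le s^{\gamma+o(1)}=o(\ell)$, we have

$$N=d^{\ell(1+o(1))},\qquad\log N=s^{1/c-1/D+o(1)}.$$

Write $\nu=\gamma-1/D=1/c-3/D$. The optimum is at most $k^\ell$ if the formula is satisfiable, and at least $(k')^\ell$ otherwise. The ratio of these two bounds is

$$s^{(\nu-o(1))\ell}=N^{\nu/(1+\nu)-o(1)}.$$

As $D$ grows, $\nu/(1+\nu)$ tends to $1/(c+1)$. For a large enough constant $D$, the supposed algorithm therefore decides satisfiability. The total time is at most $2^{s^{1-1/D+o(1)}}$, which contradicts the hypothesis. ◀

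## 4 Routing on tree decompositions

For fixed $t$, a graph of treewidth $t$ has a rooted binary tree decomposition $T$ of width at most $3t+2$ and height $H=O(\log n)$, which can be found in polynomial time [4, 5]. Throughout this section, $T$ is a rooted binary tree decomposition of $G$ with constant width and height $H=O(\log n)$.

For a node $x$, let $B_x$ be its bag, $T_x$ its subtree, and $V_x$ the union of the bags of $T_x$. A stage is *owned* by the highest node whose bag contains it. Let $W_x$ be the set of stages owned by nodes of $T_x$. Every neighbor of a stage of $W_x$ lies in $V_x$, and $V_x\setminus W_x$ is contained in both $B_x$ and the bag of the parent of $x$.

Fix a tolerance $\theta\ge0$. Given an ordering $\sigma$ of $B_x$, a *partial route at* $(x,\sigma)$ is an ordering $\pi$ of $V_x$ that extends $\sigma$. Its *excess* is

$$\sum_{v\in W_x}(\mathrm{loss}(v,\pi)-2\theta)^+.$$

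### Extending partial routes

The exact algorithm of [18] records, for each stage of a bag, which of its in-neighbors precede it. With unbounded in-degree this is too much information. We store only one partial route for each pair $(x,\sigma)$, chosen without regard to the needs of the stages above $x$. When those stages need help, we obtain it by merging many stored routes.

A *block* at $x$ is a connected set $C$ of nodes of $T_x$ that contains $x$. Let $\bar C$ consist of the nodes of $C$ and their children. Orderings of the bags of $\bar C$ are *compatible* if those of adjacent nodes agree on their common stages.

▶ **Lemma 6.** *Let $\delta\in(0,1]$ be rational and let $\alpha=2\lceil(2/\delta)\ln(4N)\rceil$. Let $C$ be a block at $x$, with compatible orderings $(\sigma_y)_{y\in\bar C}$. Suppose that for every $y\in T_x\setminus C$ and every ordering $\sigma$ of $B_y$, we are given a partial route $\pi(y,\sigma)$ of excess $F(y,\sigma)$. Then, in time polynomial in $N$, $1/\delta$ and the encoding lengths of $\delta$ and $\theta$, one can compute a partial route at $(x,\sigma_x)$ of excess at most*

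$$2\sum_{v\text{ owned by }C}(\mathrm{loss}(v,\pi^*)-\theta)^+\ +\ \alpha\sum_{y\in T_x\setminus C}(1+\delta)^{\mathrm{dist}(x,y)}F(y,\pi^*|B_y)\tag{2}$$

*for every route $\pi^*$ that extends all the orderings $\sigma_y$, $y\in\bar C$.*

**Proof.** A *history* is a sequence of orderings of the bags on the path from $x$ to some node $y\in T_x$. Consecutive orderings must agree on their common stages, and the given orderings must be used on $\bar C$. For a history $a$, write $y(a)$ for its last node and $\sigma(a)$ for its last ordering.

Histories form a tree under extension. It has constant degree and height at most $H$, and hence polynomial size. Each node of $\bar C$ ends exactly one history, which we call *forced*. The *price* of $a$ is $F(a)=F(y(a),\sigma(a))$ if $y(a)\notin C$, and $F(a)=0$ otherwise.

Below, $v$ ranges over the stages owned by $C$, and $e=(A,w_e)$ over their events. A history $a$ *serves* the event $e$ of $v$ if $\sigma(a)$ contains $v$ and places some stage of $A$ before it.

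*The linear program.* We use nonnegative variables $z_a$, $f_a^e$ and $g_v$, where $f_a^e=0$ unless $a$ serves $e$. Let $\xi_a^e$ denote the sum of the $f^e$ values over the subtree of $a$, and let $\xi^e$ denote this sum at the root.

$$
\begin{array}{lll}
\text{minimize}&2\sum_vg_v+\alpha\sum_a(1+\delta)^{\mathrm{depth}(a)}F(a)z_a&\\
\text{subject to}&z_a=1&a\text{ forced}\\
&z_{a'}\le z_a&a'\text{ a child of }a\\
&\xi_a^e\le z_a&\text{all }a,e\\
&g_v\ge\sum_{e\in v}w_e(1-\xi^e)-\theta&\text{all }v.
\end{array}
$$

Given $\pi^*$, set $z_a=1$ on the histories that it induces and $z_a=0$ elsewhere. If $\pi^*$ serves an event $e$ of $v$ through a stage $u$, then some bag of $T_x$ contains both $u$ and $v$. Set $f_a^e=1$ on the induced history of one such bag. With $g_v=(\mathrm{loss}(v,\pi^*)-\theta)^+$, this is a feasible solution of value (2). It thus suffices to turn an optimal solution into a partial route whose excess is at most its value.

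*Rounding.* In one *trial*, we keep the root. Then, independently, we keep each child $a'$ of a kept history $a$ with probability $\min(1,(1+\delta)z_{a'}/z_a)$. Forced histories are always kept, and each history $a$ is kept with probability at most $(1+\delta)^{\mathrm{depth}(a)}z_a$.

We claim that, given that $a$ is kept, the probability that no kept history in its subtree serves $e$ is at most $\exp(-\delta\xi_a^e/z_a)$. This is clear if $a$ serves $e$. Otherwise $\xi_a^e$ is the sum of the values $\xi_{a'}^e$ over the children $a'$ of $a$. By independence, it is enough to show that each child with $z_{a'}>0$ fails to supply a serving history with probability at most $\exp(-\delta\xi_{a'}^e/z_a)$.

If $a'$ is kept with certainty, this follows by induction from $z_{a'}\le z_a$. Otherwise, let $\omega=\delta\xi_{a'}^e/z_{a'}\le\delta$. By induction, $a'$ succeeds with probability at least

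$$(1+\delta)\frac{z_{a'}}{z_a}\big(1-\exp(-\omega)\big)\ \ge\ (1+\delta)\frac{z_{a'}}{z_a}\cdot\frac{\omega}{1+\omega}\ \ge\ \frac{\delta\xi_{a'}^e}{z_a}.$$

The claim follows.

Call $e$ a *target* if $\xi^e\ge1/2$. Run $\alpha/2$ independent trials, and let $\mathcal P$ be the set of histories kept at least once. A given target is served by no history of $\mathcal P$ with probability at most $\exp(-\alpha\delta/4)\le1/(4N)$. Let $\Pi$ be the second term of the objective. The expected total price of $\mathcal P$ is at most $\Pi/2$. Hence the quantity

$$\mathrm{price}(\mathcal P)/\Pi+\text{number of unserved targets}$$

has expectation at most $3/4$. (If $\Pi=0$, the price is always 0 and we omit the first term.) After fixing any set of coin tosses, this expectation can be computed exactly by a pass over the tree of histories. The method of conditional expectations therefore finds a set $\mathcal P$ that serves every target and has price at most $\Pi$. This set is a subtree and contains all forced histories.

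*Merging.* Going down $\mathcal P$, give each history $a$ a timetable $\tau_a$ on $B_{y(a)}$ that induces $\sigma(a)$ and agrees with the timetable of its parent on the intersection of their bags. Afterwards, for each $a$ with $y(a)\notin C$, extend $\tau_a$ to $V_{y(a)}$ so that it induces $\pi(y(a),\sigma(a))$. The forced histories ensure that every stage of $V_x$ receives a time. Let $\pi$ be the merge of all these timetables.

First consider a stage $v$ in a bag of $C$. Let $o$ be the highest node of $T_x$ whose bag contains $v$, so that $o\in C$. If $\tau_a(v)$ is defined, then $v$ lies in every bag on the path from $o$ to $y(a)$. Since only one history ends at $o$, the stage $v$ has the same time in all timetables that contain it. It follows that $\pi$ extends $\sigma_x$ and, by Lemma 1, that $\pi$ serves every target. So for $v$ owned by $C$,

$$\mathrm{loss}(v,\pi)\le2\sum_{e\in v}w_e(1-\xi^e)\le2g_v+2\theta.$$

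Now let $v\in W_x$ not be owned by $C$, so that $v$ lies in no bag of $C$. Among the histories in which $v$ receives its smallest time, let $a$ have minimum depth. Then $y(a)\notin C$. Moreover $v\in W_{y(a)}$, as otherwise $v$ would have the same time in the parent of $a$. By Lemma 1, $v$ loses no more in $\pi$ than in $\pi(y(a),\sigma(a))$, and it is one of the stages counted in $F(a)$. All such stages together thus contribute at most $\mathrm{price}(\mathcal P)$ to the excess of $\pi$. The excess is therefore at most $2\sum_vg_v+\Pi$, as required. ◀

### Bounded treewidth

Applying Lemma 6 with one-node blocks would lose a factor $\alpha$ at every level of $T$. We use larger blocks instead, shaped to follow the stages where an optimal route loses much time. We do not know these stages, but the blocks are small enough to be enumerated.

▶ **Theorem 7.** *Fix $t\ge1$, a rational $c\ge1$ and $\epsilon>0$. On dependency graphs of treewidth at most $t$, MIN-ROUTING-LOSS can be approximated within a factor $O(n^{1/(c+1)+\epsilon})$ in time $2^{O(\log^cN)}$. In particular, a factor $O(n^{1/2+\epsilon})$ can be achieved in polynomial time.*

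**Proof.** Let $\delta>0$ be a small rational constant, so that $\alpha=O(\log N)$. Put $\beta=1/c+\delta$. Let $b$ and $h$ be the least positive integers with

$$b^\beta\ge2\alpha/\delta,\qquad(1+\delta)^{h-1}\ge2\alpha/\delta.$$

Since $1/\beta<c$, we have $bh=O((\log N)^{1/\beta}\log\log N)=O(\log^cN)$.

For a given tolerance $\theta$, process $T$ from the leaves up. For each pair $(x,\sigma)$, apply Lemma 6 to every block at $x$ with at most $bh$ nodes, and to every compatible choice of orderings with $\sigma_x=\sigma$. Store a partial route of least excess as $\pi(x,\sigma)$. As $T$ is binary and has constant width, there are $2^{O(bh)}$ choices. The running time is thus $2^{O(\log^cN)}$.

Let $\pi^*$ be an optimal route, and call a stage $v$ *costly* if $\mathrm{loss}(v,\pi^*)>\theta$. Let $k(x)$ be the number of costly stages in $W_x$, and define

$$L(x)=\sum_{v\in W_x}(\mathrm{loss}(v,\pi^*)-\theta)^+,\qquad F^*(x)=F(x,\pi^*|B_x),\qquad H(x)=H-\mathrm{depth}(x).$$

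We prove by induction that

$$F^*(x)\le2L(x)\,k(x)^\beta(1+\delta)^{2H(x)}.\tag{3}$$

Consider the set

$$C=\{x\}\cup\{y\in T_x:\mathrm{dist}(x,y)<h\text{ and }k(y)>k(x)/b\}.$$

It is a block, because $k$ does not increase on the way down. The sets $W_y$ at a given depth are disjoint, so $C$ has at most $b$ nodes at each depth. Hence the algorithm tries $C$ with the orderings induced by $\pi^*$.

Let $L_0$ be the part of $L(x)$ due to stages owned by $C$. For each $j\ge1$, the values $L(y)$ of the nodes $y\in T_x\setminus C$ at distance $j$ from $x$ sum to at most $L(x)-L_0$. Each of these nodes has $H(y)=H(x)-j$ and $k(y)\le k(x)$. If $j<h$, it even has $k(y)\le k(x)/b$. Inserting the induction hypothesis into (2) gives

$$F^*(x)\le2L_0+2(L(x)-L_0)\,k(x)^\beta(1+\delta)^{2H(x)}\cdot\alpha\Big(b^{-\beta}\sum_{j\ge1}(1+\delta)^{-j}+\sum_{j\ge h}(1+\delta)^{-j}\Big).$$

The two sums equal $1/\delta$ and $(1+\delta)^{1-h}/\delta$. By the choice of $b$ and $h$, the factor $\alpha(\cdots)$ is at most 1. Since $L_0>0$ implies $k(x)\ge1$, we obtain (3).

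It remains to choose $\theta$. Let $K=\lceil n^{c/(c+1)}\rceil$. We run the algorithm with $\theta=0$ and with $\theta=2^i/K$ for $0\le i\le N$, and return the best route stored at the root in any run. If $\mathrm{OPT}=0$, then (3) shows that the first run finds a route of loss 0. Otherwise some run has $\mathrm{OPT}\le K\theta<2\,\mathrm{OPT}$, and in that run fewer than $K$ stages are costly. The loss of a route is at most its excess plus $2\theta n$. By (3), we find a route of loss at most

$$\big(2K^\beta(1+\delta)^{2H}+4n/K\big)\,\mathrm{OPT}.$$

Here $K^\beta=O(n^{1/(c+1)+\delta})$, $(1+\delta)^{2H}=n^{O(\delta)}$ and $n/K\le n^{1/(c+1)}$. Taking $\delta$ small enough completes the proof. ◀

### Bounded pathwidth

The trees of Theorem 5 have unbounded pathwidth. We now show that this cannot be avoided: with bounded pathwidth, Lemma 6 needs to be nested only a bounded number of times.

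▶ **Theorem 8.** *For every fixed $p\ge0$, MIN-ROUTING-LOSS can be approximated within a factor $O(\log^{3p}N)$ in polynomial time on dependency graphs of pathwidth at most $p$.*

**Proof.** We prove a stronger statement by induction on $p$. Suppose we are given an ordering $\sigma$ of a set $Q$ of constantly many stages, and a set $Q'\subseteq Q$ of stages without events such that $G-Q'$ has pathwidth at most $p$. The claim is that we can find, in polynomial time, a route extending $\sigma$ whose loss is within a factor $O(\log^{3p}N)$ of the best such route. The theorem is the case $Q=\emptyset$. Throughout, $N$ is the length of the original input.

If $p=0$, then every stage outside $Q'$ has all its neighbors in $Q'$. It is optimal to clear $Q$ first, in the order $\sigma$. Now let $p\ge1$, and let $\rho=O(\log^{3p-3}N)$ be the factor for $p-1$.

*Step 1: the case where $G-Q$ has pathwidth at most $p-1$.* Here the stages of $Q$ may have events. Take a binary tree decomposition of $G-Q$ of constant width and logarithmic height. Add $Q$ to every bag, and add a new root $x$ with bag $Q$. Let $H$ be the resulting height, and put $\theta=0$, so that excess is just loss.

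For each node $y\ne x$ and each ordering of $B_y$, compute a partial route using the induction hypothesis. Specifically, restrict the game to $V_y$ and delete the events of the stages in $V_y\setminus W_y$. These stages lie in $B_y$, and the remaining graph $G[W_y]$ is a subgraph of $G-Q$, so the hypothesis applies. If $\pi^*$ is a best route extending $\sigma$, we get

$$F(y,\pi^*|B_y)\le\rho\sum_{v\in W_y}\mathrm{loss}(v,\pi^*).$$

Apply Lemma 6 with $C=\{x\}$, $\sigma_x=\sigma$ and $\delta=1/H$, trying every compatible ordering of the bag of the child of $x$. We have $\alpha=O(\log^2N)$ and $(1+\delta)^H<3$. Each stage belongs to at most $H$ of the sets $W_y$ with $y\neq x$. By (2), the best route found is within a factor $\rho':=2+3\alpha H\rho=O(\log^{3p}N)$ of $\pi^*$.

*Step 2: the general case.* If $G-Q'$ is empty there is nothing to do. Otherwise, compute a path decomposition of $G-Q'$ of width at most $p$ with nonempty bags [4]. Let $X_1$ be its first bag, and let $X_{i+1}$ be the first later bag that is disjoint from $X_i$. This yields pairwise disjoint bags $X_1,\dots,X_r$. Every bag meets their union $X$, so $G-Q'-X$ has pathwidth at most $p-1$.

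Let $Y_i$ be the set of stages that occur only in bags strictly between $X_i$ and $X_{i+1}$, or only after $X_r$ when $i=r$. Put $X_0=X_{r+1}=Y_0=\emptyset$. The sets $X_i$ and $Y_i$ partition $G-Q'$. In this graph, the neighbors of $Y_i$ lie in $X_i\cup Y_i\cup X_{i+1}$, and those of $X_i$ lie in $X_{i-1}\cup Y_{i-1}\cup X_i\cup Y_i\cup X_{i+1}$.

For $i\in[r]$, let $Q_i=Q\cup X_{i-1}\cup X_i\cup X_{i+1}$. Let $I_i$ be the game on $Q_i\cup Y_{i-1}\cup Y_i$ that keeps only the events of $Y_{i-1}\cup X_i\cup Y_i$. All stages that can serve these events belong to $I_i$. For every ordering $\sigma_i$ of $Q_i$ that extends $\sigma$, Step 1 applies to $I_i$ and returns a route of some loss $g_i(\sigma_i)$.

By dynamic programming, choose $\sigma_1,\dots,\sigma_r$ to minimize $\sum_ig_i(\sigma_i)$, subject to consecutive orderings agreeing on their common stages. The orderings induced by a best route $\pi^*$ are candidates, and each event is kept in at most two of the games. The minimum is thus at most $2\rho'$ times the loss of $\pi^*$.

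Each stage of $Q\cup X$ belongs to $Q_i$ for an interval of indices $i$. Going from left to right, we can therefore build one timetable on $Q\cup X$ that induces every $\sigma_i$. For each $i$, extend its restriction to $Q_i$ so as to induce the route found for $I_i$. Merge these $r$ timetables.

A stage of $Q\cup X$ has the same time wherever it occurs, so the result extends $\sigma$. Any other stage keeps its events in every game where it occurs. Hence each stage outside $Q'$ receives its smallest time in a game that keeps its events. By Lemma 1, the total loss is at most $\sum_ig_i(\sigma_i)$.

The recursion has constant depth. Each level makes polynomially many calls, and the prescribed sets keep constant size. The running time is therefore polynomial. ◀

▶ **Corollary 9.** *Consider MIN-ROUTING-LOSS with dependency graphs in a fixed minor-closed class $\mathcal G$.*

1. *Unless P = NP, there is a polynomial-time $(\log N)^{O(1)}$-approximation if and only if $\mathcal G$ excludes a forest.*
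2. *Suppose that $\mathcal G$ contains all forests but excludes a planar graph. Under the Satisfiability Hypothesis, the infimum of the exponents $a$ such that a factor $O(N^a)$ can be achieved in polynomial time is exactly $1/2$.*

**Proof.** A minor-closed class has bounded pathwidth if it excludes a forest [21], and bounded treewidth if it excludes a planar graph [22]. Part 1 now follows from Theorems 3 and 8, and Part 2 from Theorems 5 and 7. ◀

## 5 Conclusion

Under the Satisfiability Hypothesis, routing on a tree is as hard to approximate as routing on any class of bounded treewidth, up to factors $N^\epsilon$. It is hard to see how this hypothesis could be weakened to P ≠ NP. By Theorem 7, NP-hardness of a factor $N^\epsilon$ on trees would put NP in quasi-polynomial time.

Several questions remain. We do not know whether the exponent $1/2$ extends to planar dependency graphs, which are the first case not covered by Corollary 9. For pathwidth $p$, there is a gap between $\log^pN$ and $\log^{3p}N$. Finally, the degree of the polynomial in Theorem 7 grows with the treewidth, and it would be interesting to obtain the same factor in time $f(t)\,N^{O(1)}$.
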